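# Optimal Ratios for Stable Deterministic DR-submodular Maximization under a Size Constraint with Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a non-negative, possibly non-monotone DR-submodular function on $\{0,\dots,B\}^n$ under a size constraint $k$. Deterministic algorithms for this problem are often preferred for their stability. We determine the best approximation ratio of a deterministic algorithm that is stable, meaning that an arbitrarily small change of the objective cannot move more than a vanishing fraction of the budget.

For $B=k$ large compared with $n$, the optimal ratio is $1/2$. We give a stable algorithm with ratio $1/2-O(\epsilon)$ and $O_\epsilon(n^3)$ queries whenever $k\ge n^2/\epsilon^4$. For capacities $k\ge B\gg n$, the optimal worst-case ratio is $2\sqrt3-3\approx0.4641$. In this case the algorithm uses exhaustive search and an inequality of Aggarwal and Du. Both impossibility results are topological, so they hold for any number of queries. For $k\le n/2$, no stable deterministic algorithm has a constant ratio, even on linear functions.

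**Keywords:** Approximation algorithm · DR-submodular · Integer lattice · Size constraint · Stability · KKM lemma

## 1 Introduction

Budget allocation asks how many units to give to each of $n$ options. Soma and Yoshida [1] modelled diminishing returns in such problems by DR-submodularity. A function $f$ on $\{0,\dots,B\}^E$, where $|E|=n$, is *DR-submodular* if
$$f(x+\mathbf 1_e)-f(x)\ \ge\ f(y+\mathbf 1_e)-f(y)\qquad\text{whenever } x\le y \text{ and } y_e<B .$$

**Definition 1 (DrSMC).** Given integers $1\le B\le k$ and a value oracle for a non-negative DR-submodular $f$ on $\{0,\dots,B\}^E$, maximize $f(x)$ subject to $\|x\|_1\le k$. The optimal value is denoted $\mathsf{opt}(f)$.

Tran and Pham [2] study the case $B=k$ and report a deterministic $(1/4-\epsilon)$-approximation with $O_\epsilon(n\log k)$ queries. Their reason for avoiding randomization is stability, and they ask whether a deterministic algorithm can match the randomized guarantees.

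Determinism, however, only guarantees the same output on exactly the same input. Objectives are estimated from data, and a tiny change of the data can flip one comparison and redirect most of the budget. The following definition rules this out. Let $\mathcal F$ be the set of objectives with $\mathsf{opt}(f)>0$, equipped with the supremum norm.

**Definition 2 (Stability).** Fix $E$, $B$ and $k$. A deterministic algorithm $\mathcal A$ is *$\Delta$-stable* if every $f\in\mathcal F$ has a neighborhood in $\mathcal F$ on which $\|\mathcal A(f')-\mathcal A(f)\|_1\le\Delta$.

Every algorithm is $2k$-stable, and we are interested in $\Delta/k\to0$. The requirement is weak, since the neighborhood may be arbitrarily small. It leads to two questions. **(1)** What is the best ratio of a stable deterministic algorithm? **(2)** In the setting $B=k$ of [2], can this ratio be reached with polynomially many queries?

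**Our Contributions and Techniques.** Write $\gamma=2\sqrt3-3$.

- **For $B=k\gg n$, the optimal ratio is $1/2$.** Algorithm StableDrSub is $n$-stable and has ratio $1/2-O(\epsilon)$ when $k\ge n^2/\epsilon^4$. It makes $O(n^3/\epsilon^2)+2^{O(1/\epsilon^2)}n$ queries, independently of $k$ (Theorem 2). No $\Delta$-stable algorithm exceeds $1/2+2\Delta/k$ (Theorem 4(a)).
- **For $k\ge B\gg n$, the optimal worst-case ratio is $\gamma$.** The exhaustive algorithm StableDrSub+ is $n$-stable and has ratio $\gamma-O(\epsilon)$ when $B\ge n/\epsilon^2$ (Theorem 3, which relies on [3]). Theorem 4(b) gives the matching bound as $k/B$ grows.
- **A large budget is necessary.** If $k\le n/2$, every $\Delta$-stable algorithm has ratio at most $2\Delta/k$, even on linear objectives (Theorem 4(c)).

The same constants are optimal for deterministic online algorithms with unrestricted computation (Corollary 1).

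These limits come from requiring determinism and stability together. With unlimited queries, an unstable deterministic algorithm finds the optimum. A randomized algorithm reaches $1-\epsilon$ with an output distribution that is continuous in $f$ (Section 4.3).

**Table 1.** Deterministic algorithms for DrSMC, and limits for stable ones. The constant $\chi$ lies in $[0.4641,0.4705]$.

| Reference | Setting | Ratio | Queries | Stability |
|---|---|---|---|---|
| [2] | $B=k$ | $1/4-\epsilon$ | $O_\epsilon(n\log k)$ | not considered |
| [4] with [5] | any $B$ | $\chi-\epsilon$ | $(n\log k)^{O_\epsilon(1)}$ | not considered |
| Theorem 2 | $B=k\ge n^2/\epsilon^4$ | $1/2-O(\epsilon)$ | $O_\epsilon(n^3)$ | $\Delta=n$ |
| Theorem 4(a) | $B=k$ | at most $1/2+o(1)$ | unlimited | $\Delta=o(k)$ |
| Theorem 3 | $k\ge B\ge n/\epsilon^2$ | $\gamma-O(\epsilon)$ | exhaustive | $\Delta=n$ |
| Theorem 4(b) | $n$ and $k/B$ chosen from $\epsilon$ | at most $\gamma+\epsilon+o(1)$ | unlimited | $\Delta=o(k)$ |

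A *distribution* over good solutions is easy to choose continuously. The difficulty is to turn it into a single good point. Our main tool, Theorem 1, does this on the simplex. It gives an explicit continuous function of the mean of the distribution that keeps half of the expected value, for every non-negative DR-submodular objective at once.

That inequality has a spare term, which we use to pay for the coordinates that a polynomial algorithm cannot enumerate. For the impossibility results, the KKM lemma shows that a stable algorithm must produce one point that is good for several objectives simultaneously.

**Organization.** Section 2 reviews related work and Section 3 collects basic lemmas. Section 4 presents the algorithms. Section 5 proves that their ratios are optimal, and Section 6 concludes.

## 2 Related Works

**Non-monotone DR-submodular maximization.** Ene and Nguyen [5] reduce DrSMC to maximizing a set function under a knapsack constraint. For down-closed constraints, the ratio $0.401$ [6] was improved to $4/9$ by Aggarwal and Lu [7] and to $\gamma$ by Aggarwal and Du [3]. The oracle hardness bound $0.478$ [8] was improved to $8/17$ [9] and to about $0.47044$ [7].

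Chen et al. [4] characterize the oracle threshold $\chi$ and approach it deterministically. Their algorithm returns the best of several candidates and comes with no stability guarantee. The hardness bounds hold for set functions. Theorem 2 exceeds them, so the assumption $B=k$ is a real restriction.

**Rounding a distribution.** For monotone functions, replacing a distribution by its mean loses a factor $1-1/e$ [10]. Non-monotone versions are studied in [11], and the comparison inequalities of [3,7] give the factors $\gamma$ and $4/9$.

Du [12] proves that no downward scalar map applied to all coordinates beats $\gamma$, using polynomials of degree at most three. The objectives in Theorem 4(b) are of this kind, and the constant is the same as in [12]. What is new is that the bound holds for every stable algorithm, although such an algorithm sees the whole objective and may output any feasible point.

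Our proofs borrow the use of a bottom and a top point from double greedy [13]. They also use a continuous greedy path [10] and a variant of the exponential mechanism [14].

**Stable algorithms.** Kumabe and Yoshida [15] study Lipschitz algorithms for graph problems, where randomization is necessary. Sensitivity [16] and consistency [17] of submodular maximization concern deleting or inserting elements. Topological arguments give lower bounds for replicable learning [18,19], and the overlap gap property obstructs stable algorithms on random instances [20]. We know of no earlier tight stability threshold for non-monotone DR-submodular maximization under a size constraint.

## 3 Preliminaries

We write $|x|=\|x\|_1$ and $t_+=\max\{t,0\}$. Floors of vectors are taken coordinatewise. Throughout, $n\ge2$, $1/\epsilon$ is an integer that is at least $10$, and $O(\cdot)$ hides absolute constants.

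A function $F$ on a real box is *admissible* if it is continuous, non-negative, and satisfies
$$F(x+t\mathbf 1_e)-F(x)\ \ge\ F(y+t\mathbf 1_e)-F(y)$$
for $x\le y$ and $t\ge0$, whenever these points lie in the box. We use three standard facts.

- **(F1)** An admissible function is concave on every segment with comparable endpoints [21].
- **(F2)** An admissible function on $[0,1]^E$ is a uniform limit of admissible polynomials. Its Bernstein polynomials serve, because their second derivatives are non-negative combinations of second differences of $F$.
- **(F3)** For an objective $f$, let $F(x)$ be the expected value of $f$ when the coordinates of $Bx$ are rounded to adjacent integers, independently and without bias. Then $F$ is admissible on $[0,1]^E$, and $F(z/B)=f(z)$ at integer points $z$ (see [22]). We call $F$ the *extension* of $f$.

**Lemma 1.** Let $F$ be admissible on $[0,1]^E$. For $x,u\in[0,1]^E$ and $a\in[0,1]$,
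$$F((1-a)x+au)\ \ge\ (1-a)^2F(x).$$
In particular, $F(x')\ge(1-a)^2F(x)$ if $x\in[\eta,1-\eta]^E$ and $\|x'-x\|_\infty\le a\eta$.

*Proof.* First move the coordinates with $u_e<x_e$, and then move the others. Each move covers a fraction $a$ of a segment in the cube with comparable endpoints. By (F1) and non-negativity, each move keeps a fraction $1-a$ of the value. For the second claim, take $u=x+(x'-x)/a$. ∎

**Lemma 2.** Let $B\ge n/\epsilon^2$, and let $x\in[0,1]^E$ satisfy $|x|\le(1+\epsilon)k/B$. Then
$$R(x)=\big\lfloor B\big((1-2\epsilon)x+\tfrac\epsilon n\mathbf 1\big)\big\rfloor$$
is feasible, and $f(R(x))\ge(1-6\epsilon)F(x)$, where $F$ is the extension of $f$.

*Proof.* We have $|R(x)|\le(1-2\epsilon)(1+\epsilon)k+\epsilon B\le k$. Apply Lemma 1 with $a=2\epsilon$ to the shift, and with $\eta=\epsilon/n$ and $a=\epsilon$ to the floor. ∎

A *family* is a finite list of points $z$ with weights $w(z)\ge0$, not all zero. Its *mean* is the weighted average of its points. Its *total* with respect to a function $G$ is $\sum_z w(z)G(z)$.

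**Lemma 3.** Let $G$ be an admissible polynomial.

(a) Suppose that a family contains a bottom point $x$ of weight $b$ and a top point $y$, so that $x\le z\le y$ for all its points $z$. Let $e$ be a coordinate with $x_e=0$ and with mean $t$. Setting coordinate $e$ of every point to $t$ does not decrease the total, provided that either $x$ and $y$ agree outside $e$, or
$$bt\ \ge\ \sum_{z\text{ other than }x,y}w(z)\,(z_e-t)_+ . \tag{1}$$

(b) If every point of a family is comparable with its mean $\bar z$, then the total is at most $G(\bar z)\sum_zw(z)$.

*Proof.* (a) Let $z'$ be $z$ with coordinate $e$ set to $t$, and put $D(z)=\partial_eG(z')$. Concavity gives $G(z)\le G(z')+D(z)(z_e-t)$. DR-submodularity gives $D(y)\le D(z)\le D(x)$. Since $\sum_z w(z)(z_e-t)=0$,
$$\begin{aligned}
\sum_zw(z)D(z)(z_e-t)&=\sum_zw(z)\big(D(z)-D(y)\big)(z_e-t)\\
&\le\big(D(x)-D(y)\big)\Big(-bt+\sum_{z\text{ other than }x,y}w(z)(z_e-t)_+\Big).
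\end{aligned}$$
Under either hypothesis, the last expression is at most zero.

(b) By (F1), $G(z)\le G(\bar z)+\langle\nabla G(\bar z),z-\bar z\rangle$ for every point $z$. Take the weighted sum. ∎

## 4 The Proposed Algorithms

We first prove the rounding inequality. We then present StableDrSub for $B=k$ and StableDrSub+ for general capacities.

### 4.1 Rounding on the Simplex

For $c\in[0,1/2]$, put $b=1-c$ and define
$$\psi_c(t)=\begin{cases}t/(b+t),&0\le t\le c,\\ (c+t)/2,&c\le t\le1.\end{cases}$$
For $m\in[0,1]^E$ with $|m|\le1$, define
$$\Lambda_m(c)=\frac{1-|m|}{1-c}+\sum_{e\in E}\psi_c(m_e),\qquad c(m)=\max\{c\in[0,\tfrac12]:\Lambda_m(c)\le1\}.$$
The function $\Lambda_m(c)$ is jointly continuous and strictly increasing in $c$, and $\Lambda_m(0)=1-|m|/2\le1$. Hence $c(m)$ is well defined and continuous. With $c=c(m)$ and $b=1-c$, put
$$\xi(m)=\big(\psi_c(m_e)\big)_{e\in E},\qquad \beta(m)=\frac{1-|m|}{b}. \tag{2}$$
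Both are continuous in $m$, and $\beta(m)+|\xi(m)|\le1$.

**Theorem 1.** Let $o$ be a finitely supported random vector in $[0,1]^E$ whose mean $m$ satisfies $|m|\le1$. Let $b=1-c(m)$ and $\xi=\xi(m)$. Then every admissible $G$ on $[0,1]^E$ satisfies
$$\mathbb E\,G(o)+b\,G(\mathbf 0)\ \le\ 2\,G(\xi).$$

*Proof.* The idea is to view the left side as the total of a family, and to equalize its coordinates one at a time by Lemma 3(a). Condition (1) may fail for large coordinates. For those we first set aside the outcomes lying below $\xi$. The choice of $c$ then forces some coordinate to satisfy (1).

By (F2), we may assume that $G$ is a polynomial. Start with the following family:

- the bottom point $\mathbf 0$, with weight $b$;
- the outcomes of $o$, weighted by their probabilities;
- the top point $\mathbf 1$, with weight $0$.

Since $G\ge0$, increasing the weight of the top point never decreases the total. Define
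$$P_e=\mathbb E(o_e-\xi_e)_+,\qquad p_e=\Pr[o_e>\xi_e],\qquad \sigma_e=m_e-b\xi_e .$$
Because $0\le o_e\le1$, we have
$$P_e\le m_e(1-\xi_e),\qquad P_e+p_e\xi_e\le m_e. \tag{3}$$

*Stage 1: coordinates with $m_e\le c$.* Process these in nondecreasing order of $m_e$. Before processing $e$, raise the weight of the top point to $c_e=m_e(1-m_e)/b$. These weights are nondecreasing and at most $c$, since $m_e\le c\le1/2$. The mean of coordinate $e$ is then
$$\frac{m_e+c_e}{1+b+c_e}=\frac{m_e}{b+m_e}=\xi_e .$$
By (3), $b\xi_e=m_e(1-\xi_e)\ge P_e$. So Lemma 3(a) lets us set coordinate $e$ to $\xi_e$ in every point.

After this stage, raise the weight of the top point to $c$. The family now has weight $2$ and mean $\xi$. Its points agree outside $H=\{e:m_e>c\}$.

*Stage 2: the remaining coordinates.* For $S\subseteq H$, let $\mathcal E(S)$ be the event that $o_e>\xi_e$ for some $e\in S$. Call a family an *$S$-family* if the following conditions hold.

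1. It consists of a bottom point of weight $b$, a top point of weight $c$, and one point for each outcome in some event containing $\mathcal E(S)$, weighted by its probability.
2. On $S$, these points equal $\mathbf 0$, $\mathbf 1$ and the corresponding outcome, respectively. Outside $S$ they all agree.
3. Its mean is at least $\xi_e$ in every coordinate $e\in S$.

Stage 1 ends with an $H$-family. The theorem therefore follows from the next claim.

**Claim.** The total of an $S$-family with mean $\bar z$ is at most its weight times $G(\bar z)$.

We use induction on $|S|$. The case $S=\emptyset$ is trivial, and the case $|S|=1$ is Lemma 3(a).

Let $|S|\ge2$. Set aside the points whose outcomes lie outside $\mathcal E(S)$. Each of them is at most $\bar z$, so the remaining family has a mean $z'\ge\bar z$. Its weight is $1+\rho$, where $\rho=\Pr[\mathcal E(S)]$. We show below that
$$bz'_e\ge P_e\quad\text{for some }e\in S. \tag{4}$$

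Since $z'_e\ge\xi_e$, inequality (4) implies (1) for the remaining family. Equalizing its coordinate $e$ gives an $(S\setminus\{e\})$-family with mean $z'$. By induction, its total is at most $(1+\rho)G(z')$. Now take the point $z'$ with weight $1+\rho$, together with the points set aside. This family has mean $\bar z$, and all its points are comparable with $\bar z$. Lemma 3(b) proves the claim.

It remains to prove (4). It is immediate if $P_e\le b\xi_e$ for some $e\in S$. Otherwise (3) gives
$$p_j\xi_j<\sigma_j\quad\text{for all }j\in S. \tag{5}$$
Two coordinates of $m$ exceed $c$, so $c<1/2$, and therefore $\Lambda_m(c)=1$. This equation says that $\sum_{j\in E}\sigma_j=c$. Moreover, every $\sigma_j$ is non-negative.

Choose $e\in S$ with the smallest $\xi_e$, and write $t=\xi_e$, $p=p_e$ and $P=P_e$. Since $t=(c+m_e)/2$, there is $\delta\in(0,1]$ with
$$c=t(1-\delta),\qquad m_e=t(1+\delta),\qquad \sigma_e=t(\delta+c).$$
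By (5), $p<\delta+c$. Hence $p-2\delta\le c\le t(1-\delta+p)$. By (5) and the union bound,
$$\rho+c\ \le\ p+\frac{c-\sigma_e}{t}+c\ =\ 1-2\delta+p .$$
Combining these bounds with (3), we obtain
$$\begin{aligned}
P(\rho+c)&\le t(1-t)(1+\delta)(1-2\delta+p)\\
&=t(1-t)\big[(1-\delta+p)+\delta(p-2\delta)\big]\\
&\le t(1-\delta+p)(1-t)(1+\delta t)\\
&\le t(1-\delta+p)(1-t+\delta t)\\
&=(c+pt)\,b .
\end{aligned}$$
The remaining family contains every outcome with $o_e>t$, so $(1+\rho)z'_e\ge c+pt+P$. Therefore
$$b(1+\rho)z'_e\ \ge\ P(\rho+c)+bP\ =\ (1+\rho)P,$$
which is (4). ∎

Stage 1 alone, run with $b=1$ on all coordinates in order of $m_e(1-m_e)$, recovers the factor $4/9$ of [7]. The improvement to $1/2$ comes from Stage 2 and the choice of $c$.

### 4.2 The Stable Algorithm for $B=k$ (StableDrSub)

Theorem 1 cannot be applied directly, because near-optimal solutions are expensive to find. StableDrSub first follows a greedy path that keeps all coordinates small. At any point of this path, only a few coordinates have a slope above the greedy rate. The algorithm enumerates allocations to these exceptional coordinates and prices the rest of the budget at the greedy rate. The term $bG(\mathbf 0)$ in Theorem 1 covers this price.

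We use the following notation.

- $h=\epsilon^2/n$ is the step size, and $T=(1+\epsilon)/h$ is the number of steps.
- A *checkpoint* is an index $t\in\{0,\dots,T\}$ for which $th$ is a multiple of $\epsilon$.
- $W=\{w\in[0,\epsilon]^E:|w|\le1\}$ and $Z=\{z\in(\epsilon^2\mathbb Z_+)^E:|z|\le1\}$.
- $\pi(y)=\frac\epsilon n\mathbf 1+(1-4\epsilon)y$ for $y\in[0,1+2\epsilon]^E$. All coordinates of $\pi(y)$ lie in $[\epsilon/n,1-\epsilon]$.
- $\tilde\Phi(y)=\int_0^1f(\lfloor k\pi(y)+s\mathbf 1\rfloor)\,ds$. This value takes at most $n+1$ queries to compute and is jointly continuous in $f$ and $y$.

**Algorithm 1: StableDrSub$(f,E,k,\epsilon)$**

1. Set $M=\tilde\Phi(\mathbf 0)$ and $y^0=\mathbf 0$. If $M=0$, return $\mathbf 0$.
2. For $t=0,\dots,T$:
   - compute $\tilde g^t_e=\big(\tilde\Phi(y^t+h\mathbf 1_e)-\tilde\Phi(y^t)\big)/h$ for every $e$;
   - set $\tilde\theta_t=\max_{w\in W}\langle\tilde g^t,w\rangle$;
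   - if $t<T$, let $w^t$ maximize $\langle\tilde g^t,w\rangle-\epsilon M\|w\|_2^2$ over $W$, and set $y^{t+1}=y^t+hw^t$.
3. For every $e$, set $\kappa_e=\min\{1,\ \max_t(\tilde g^t_e-\tilde\theta_t)_+/(\epsilon M)\}$, where $t$ ranges over checkpoints.
4. For $z\in Z$, again with $t$ ranging over checkpoints, define
$$U(z)=\min_t\big\{\tilde\Phi(y^t+z)+(1-|z|)\tilde\theta_t\big\},\qquad Q(z)=U(z)\prod_{e:\,z_e>0}\kappa_e .$$
 Evaluate $U(z)$ only when the product is nonzero.
5. Let $\mu$ be the distribution on $Z$ proportional to $\big(Q(z)-(1-\epsilon)\max Q\big)_+$, and let $m$ be its mean.
6. Compute $\xi=\xi(m)$ and $\beta=\beta(m)$ by (2).
7. Join the checkpoint vectors $y^t$ by a polygonal path that visits $y^t$ at time $th$. Let $\hat y$ be its point at time $\beta+\epsilon$.
8. Return $\lfloor k\pi(\hat y+\xi)\rfloor$.

For the analysis, assume that $k\ge n^2/\epsilon^4$ and $f\in\mathcal F$. Let $F$ be the extension of $f$, and put $\Phi=F\circ\pi$. Let $o^*$ maximize $F$ subject to $|x|\le1$, and put $V=F(o^*)\ge\mathsf{opt}(f)$. Define $g^t$ and $\theta_t$ in the same way as $\tilde g^t$ and $\tilde\theta_t$, with $\Phi$ in place of $\tilde\Phi$.

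We have $y^t\le2\epsilon\mathbf 1$ and $|y^t|\le th\le1+\epsilon$. Hence $|\pi(y^t)|\le1$ and $\Phi(y^t)\le V$. Every evaluated point $y$ satisfies $|\pi(y)|\le2$, so $\Phi(y)\le2V$ by (F1).

Apply Lemma 1 in both directions between $\pi(y)$ and each of its roundings, with $\eta=\epsilon/(2n)$ and $a=2n/(\epsilon k)\le2\epsilon h$. At all evaluated points this gives
$$|\tilde\Phi(y)-\Phi(y)|=O(\epsilon h)V,\qquad \|\tilde g^t-g^t\|_\infty=O(\epsilon)V,\qquad |\tilde\theta_t-\theta_t|=O(\epsilon)V. \tag{6}$$
Lemma 1 also shows that $F$ is positive in the interior of the cube. Thus $0<M\le2V$ and $\max Q\ge U(\mathbf 0)>0$, so every step is well defined.

**Lemma 4.** For every $t\le T$, we have $\Phi(y^t)\ge th\,\theta_t-O(\epsilon)V$.

*Proof.* By DR-submodularity, $g^i$ is coordinatewise nonincreasing in $i$. Hence $\theta_i$ is nonincreasing. By (6), $\langle g^i,w^i\rangle\ge\theta_i-O(\epsilon)V$. Adding the coordinates of $hw^i$ one at a time gives
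$$\Phi(y^{i+1})-\Phi(y^i)\ \ge\ h\langle g^{i+1},w^i\rangle\ \ge\ h\theta_i-O(\epsilon h)V-h\epsilon\sum_e(g^i_e-g^{i+1}_e).$$
When we sum over $i<t$, the last terms add up to at most $h\epsilon\sum_e(g^0_e-g^T_e)$.

Raising the coordinates of the argument of $F$ from $0$ to $\epsilon/n$, one at a time, gains at most $V$. Hence $\sum_eg^0_e\le nV/\epsilon$. Also, $0\le\Phi(y^T+\mathbf 1)\le V+\sum_eg^T_e$. The last terms therefore add up to at most $h\epsilon(n/\epsilon+1)V\le2\epsilon^2V$. The lemma follows because $\Phi(\mathbf 0)\ge0$. ∎

**Lemma 5.** $\max_{z\in Z}Q(z)\ge(1-O(\epsilon))V$.

*Proof.* Round each coordinate of $(1-2\epsilon)o^*$ up to a multiple of $h$, and call the result $o$. Then $|o|\le1-\epsilon$. If $\kappa_e=1$, let $z_e$ be $o_e$ rounded down to a multiple of $\epsilon^2$. Otherwise let $z_e=0$. Then $z\in Z$ and $Q(z)=U(z)$.

Fix a checkpoint $t$. Write $o-z=r'+r''$, where $r'$ is supported on $\{e:\kappa_e=1\}$ and $r''$ on the other coordinates. Since $r'\le\epsilon^2\mathbf 1$, we have $r'/(|r'|+\epsilon)\in W$. On the support of $r''$, Step 3 and (6) give $g^t_e\le\theta_t+O(\epsilon)V$. All entries of $o-z$ are multiples of $h$, so DR-submodularity yields
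$$\begin{aligned}
\Phi(y^t+o)-\Phi(y^t+z)&\le\langle g^t,r'+r''\rangle\\
&\le(|r'|+\epsilon+|r''|)\,\theta_t+O(\epsilon)V\\
&\le(1-|z|)\,\theta_t+O(\epsilon)V .
\end{aligned}$$

Define $a$ by $1-a=(1-4\epsilon)(1-2\epsilon)$, so that $4\epsilon\le a\le6\epsilon$. Every coordinate of $\pi(y^t+o)-(1-a)o^*$ lies in $[0,4\epsilon]$. Lemma 1 gives $\Phi(y^t+o)\ge(1-a)^2V$. These inequalities hold at every checkpoint, so (6) gives $U(z)\ge(1-O(\epsilon))V$. ∎

**Theorem 2.** Let $B=k\ge n^2/\epsilon^4$. Then StableDrSub is deterministic and $n$-stable, and it has approximation ratio $1/2-O(\epsilon)$. It makes $O(n^3/\epsilon^2)+2^{O(1/\epsilon^2)}n$ queries.

*Proof.* We apply Theorem 1 to $\Phi$ shifted by a checkpoint vector, and then verify stability and the query bound.

*Approximation ratio.* The output is feasible because $|\hat y+\xi|\le\beta+\epsilon+|\xi|\le1+\epsilon$.

Let $t$ be a checkpoint with $th\ge\beta$. Put $G(z)=\Phi(y^t+z)$, which is admissible on $[0,1]^E$, and put $b=1-c(m)$. By (2) and Lemma 4,
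$$(1-|m|)\,\theta_t=b\beta\theta_t\le b\,G(\mathbf 0)+O(\epsilon)V.$$
On the support of $\mu$ we have $U\ge Q\ge(1-\epsilon)\max Q$. By Lemma 5, (6) and Theorem 1,
$$\begin{aligned}
(1-O(\epsilon))V\le\mathbb E_\mu U(z)&\le\mathbb E_\mu G(z)+(1-|m|)\,\theta_t+O(\epsilon)V\\
&\le\mathbb E_\mu G(z)+b\,G(\mathbf 0)+O(\epsilon)V\\
&\le2\,\Phi(y^t+\xi)+O(\epsilon)V .
\end{aligned}$$
The point $\hat y$ lies on the segment between two consecutive checkpoint vectors, both with $th\ge\beta$. By (F1), $\Phi(\hat y+\xi)\ge(1/2-O(\epsilon))V$. By Lemma 1, the final floor loses a factor $1-O(\epsilon)$.

*Stability.* Each $w^t$ is the Euclidean projection of $\tilde g^t/(2\epsilon M)$ onto $W$. By induction, all $y^t$, $\tilde g^t$ and $\tilde\theta_t$ are continuous functions of $f\in\mathcal F$. The same then holds for $\kappa$, $Q$, $\mu$, $m$, $\xi$, $\beta$ and $\hat y$. So each $f$ has a neighborhood on which every coordinate of $k\pi(\hat y+\xi)$ changes by less than $1$. On this neighborhood, every output coordinate changes by at most $1$.

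*Queries.* Step 2 makes $O(Tn)$ evaluations of $\tilde\Phi$, and hence $O(n^3/\epsilon^2)$ queries.

At each checkpoint, fewer than $1/\epsilon$ coordinates satisfy $\tilde g^t_e>\tilde\theta_t$. Otherwise, putting weight $\epsilon$ on $1/\epsilon$ of them would contradict the definition of $\tilde\theta_t$. Thus only $O(1/\epsilon^2)$ coordinates have $\kappa_e>0$. They support $2^{O(1/\epsilon^2)}$ vectors of $Z$, and each vector costs $O(n/\epsilon)$ queries. ∎

### 4.3 The Stable Algorithm for General Capacities (StableDrSub+)

For general $B$, we replace Theorem 1 by the single-candidate comparison inequality of Aggarwal and Du [3, Definition 3.3 and Theorem 6.3]. It is also described in [4, Section 1.2]. We need only the following weak form.

**Fact 1** ([3]). Let $K$ be a compact, convex, down-closed subset of a unit cube, and let $m\in K$ and $\eta>0$. There is a point $x\in K$, independent of the objective, with the following property. For every admissible polynomial $G$ there is a vector $g$ such that
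$$(\gamma-\eta)\,G(o)\le G(x)+\langle g,o-m\rangle\qquad\text{for all }o\in K.$$

Take expectations and use (F2). We get $G(x)\ge(\gamma-\eta)\,\mathbb E\,G(o)$ for every admissible $G$ and every random $o\in K$ with mean $m$. The next lemma shows that $x$ can be chosen continuously in $m$.

**Lemma 6.** For all $n$ and $\epsilon$ there is a continuous map $\varphi:[0,1]^E\to[0,1]^E$ with $|\varphi(m)|\le|m|+\epsilon$ such that
$$G(\varphi(m))\ \ge\ \gamma(1-2\epsilon)\,\mathbb E\,G(o)$$
for every admissible $G$ and every finitely supported random $o\in[0,1]^E$ with mean $m$.

*Proof.* Let $L=4n/\epsilon$ and $\Gamma=\{1/L,2/L,\dots,1-1/L\}$.

*Means on the grid.* For a large integer $j$, create a class of $j^2$ coordinates for each $q\in\Gamma$. Let $K_j$ require that class $q$ have average at most $q$. Apply Fact 1 to $K_j$, with $\eta=1/j$, at the vector that equals $q$ on class $q$. Call the resulting point $x^j$.

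In class $q$, the $j$ smallest entries of $x^j$ are at most $qj/(j-1)$. Some $n$ of them differ by at most $1/\lfloor j/n\rfloor$, and we mark these positions. Along a subsequence of $j$, the marked entries of every class $q$ converge to a common value $\phi(q)\le q$.

Suppose that $o$ has mean $m\in\Gamma^E$. Place each coordinate $e$ at its own marked position in class $m_e$. Give the unused positions of class $q$ the common value that makes the class average exactly $q$. For large $j$ this value lies in $[0,1]$, and its expectation is $q$. So we have a random point of $K_j$ with the required mean. Regard $G$ as a function of the used positions, and let $j\to\infty$ along the subsequence. This gives
$$G\big((\phi(m_e))_{e\in E}\big)\ \ge\ \gamma\,\mathbb E\,G(o). \tag{7}$$

*General means.* Extend $\phi$ by linear interpolation, so that $\phi(t)\le t$. Put $a=4/L=\epsilon/n$ and
$$\varphi(m)_e=\phi(t_e),\qquad\text{where } t_e=(1-a)m_e+a/2 .$$
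This map is continuous and satisfies $|\varphi(m)|\le|m|+\epsilon$.

Let $m'$ be obtained by rounding each $t_e$ to an adjacent grid point. Then $m'=(1-a)m+au$ for some $u\in[0,1]^E$, so $m'$ is the mean of $(1-a)o+au$. By (7) and Lemma 1,
$$G\big((\phi(m'_e))_{e\in E}\big)\ \ge\ \gamma(1-a)^2\,\mathbb E\,G(o).$$
These points are the corners of a box containing $\varphi(m)$. Since $G$ is concave in each coordinate, the same bound holds at $\varphi(m)$. ∎

The map $\varphi$ is given by a finite table that depends only on $n$ and $\epsilon$. We treat this table as part of the algorithm.

**Algorithm 2: StableDrSub+$(f,E,B,k,\epsilon)$**

1. Query $f$ at every feasible point.
2. Let $\mu$ be the distribution on feasible points proportional to $\big(f(z)-(1-\epsilon)\,\mathsf{opt}(f)\big)_+$.
3. Set $m=\mathbb E_\mu[z]/B$ and return $R(\varphi(m))$.

If $\mathsf{opt}(f)=0$, the algorithm returns $\mathbf 0$.

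**Theorem 3.** If $k\ge B\ge n/\epsilon^2$, then StableDrSub+ is deterministic and $n$-stable, and it has approximation ratio $\gamma-O(\epsilon)$.

*Proof.* We have $|\varphi(m)|\le k/B+\epsilon\le(1+\epsilon)k/B$. By Lemmas 2 and 6, the output is feasible and has value at least
$$(1-6\epsilon)\,\gamma\,(1-2\epsilon)(1-\epsilon)\,\mathsf{opt}(f).$$
The distribution $\mu$ is continuous in $f\in\mathcal F$. The output is therefore the floor of a continuous function of $f$, which gives $n$-stability. ∎

Returning a sample from $\mu$ gives the randomized algorithm with ratio $1-\epsilon$ mentioned in Section 1.

## 5 Optimality of the Ratios

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [23]. Let $C_1,\dots,C_J$ be closed subsets of the probability simplex in $\mathbb R^J$. If every point $\lambda$ of the simplex belongs to some $C_j$ with $\lambda_j>0$, then the sets have a common point.

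Call objectives $f_1,\dots,f_J$ a *$(v,L)$-obstruction* if the following conditions hold.

1. Some random feasible point $o$ satisfies $\mathbb E f_j(o)\ge1$ for every $j$.
2. Every feasible $x$ satisfies $\min_jf_j(x)\le v$.
3. Every $f_j$ is $L$-Lipschitz with respect to $\|\cdot\|_1$.

**Lemma 7.** If a $(v,L)$-obstruction exists, then every $\Delta$-stable algorithm has ratio at most $v+L\Delta$.

*Proof.* For $\lambda$ in the simplex, put $f_\lambda=\sum_j\lambda_jf_j$ and $x(\lambda)=\mathcal A(f_\lambda)$. Each $f_\lambda$ is non-negative and DR-submodular. Condition 1 gives $\mathsf{opt}(f_\lambda)\ge1$.

Suppose that the ratio exceeds $v+L\Delta$. Let $C_j$ be the closure of $\{\lambda:f_j(x(\lambda))>v+L\Delta\}$. Since $f_\lambda(x(\lambda))>v+L\Delta$, every $\lambda$ lies in some $C_j$ with $\lambda_j>0$. The KKM lemma gives a point $\lambda^*$ that lies in every $C_j$.

For each $j$, there are points $\lambda$ arbitrarily close to $\lambda^*$ with $f_j(x(\lambda))>v+L\Delta$. Stability at $f_{\lambda^*}$ and Condition 3 imply that $f_j(x(\lambda^*))>v$. This holds for every $j$, which contradicts Condition 2. ∎

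**Theorem 4.** Let $\mathcal A$ be a $\Delta$-stable deterministic algorithm with ratio $\alpha$, making any number of queries.

(a) If $B=k$, then $\alpha\le\frac12+\frac{2\Delta}{k}$.

(b) If $N\ge2$ is an integer, $n\ge N^3+N+2$ and $k=(N^2+N)B$, then $\alpha\le\frac{N}{N-1}\gamma+\frac{2N^3\Delta}{k}$.

(c) If $n\ge2k$, then $\alpha\le\frac{2\Delta}{k}$ for every $B$, even on monotone linear objectives.

*Proof.* In each case we construct an obstruction and apply Lemma 7. Coordinates that are not mentioned do not affect the objectives. In (a) and (b), all variables denote coordinates divided by $B$.

**(a)** Take two variables $u$ and $w$, and the objectives
$$2u(1-w),\qquad 2w(1-u).$$
Let $o$ be $(1,0)$ or $(0,1)$, each with probability $1/2$. Both objectives have expectation $1$. Their product is at most $1/4$ everywhere. So they form a $(1/2,\,2/k)$-obstruction.

**(b)** Take variables $u,w,a_1,\dots,a_N$, together with $N$ groups of $N^2$ further variables. Let $s_i$ be the average of group $i$. The objectives are
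$$2u(1-w),\qquad 2w(1-u),\qquad \tfrac{N}{N-1}\,a_i(1-uw),\qquad N s_i(1-a_i)\qquad(1\le i\le N).$$
They are non-negative and multilinear, with non-positive mixed derivatives, so they are DR-submodular. On the lattice, their Lipschitz constant is at most $N/B\le2N^3/k$.

To define $o$, choose $i$ uniformly. Set to $1$ all of group $i$, every $a_j$ with $j\ne i$, and one of $u,w$ chosen uniformly. Set all other variables to $0$. This uses exactly $N^2+N$ variables, so $o$ is feasible. Each objective has expectation $1$.

Suppose that all objectives exceed $\frac N{N-1}\gamma$ at some feasible point. By the size constraint, some $i$ satisfies
$$Ns_i\le1+\tfrac1N\le\tfrac N{N-1}.$$
The last objective then gives $a_i<1-\gamma$. The third gives $a_i(1-uw)>\gamma$. Hence
$$uw<1-\frac\gamma{1-\gamma}=1-\frac{\sqrt3}2=p^2,\qquad\text{where }p=\frac{\sqrt3-1}2<\frac12 .$$
Put $q=\sqrt{uw}<p$. Since $(1-u)(1-w)\le(1-q)^2$, the geometric mean of the first two objectives is at most
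$$2q(1-q)<2p(1-p)=\gamma .$$
This is a contradiction, so Condition 2 holds with $v=\frac N{N-1}\gamma$.

**(c)** Fix $2k$ elements. For each set $S$ of $k$ of them, take $f_S(x)=\frac2k\sum_{e\in S}x_e$. The indicator vector of a uniformly random such set gives every objective expectation $1$. A feasible point has at most $k$ nonzero coordinates, so some $f_S$ vanishes on it. This is a $(0,\,2/k)$-obstruction. All mixtures of these objectives are monotone and linear. ∎

Parts (a) and (b) hold for arbitrarily large $B$, so they apply in the ranges of Theorems 2 and 3. To obtain the threshold $\gamma$ from (b), first let $\Delta/k\to0$ and then let $N\to\infty$.

The same tools apply to deterministic online algorithms. In each of $\tau$ rounds, the algorithm chooses a feasible point $x^t$. It then learns a DR-submodular objective $f_t$ with values in $[0,1]$.

**Corollary 1.** Let $k\ge B\ge n/\epsilon^2$. Put $\alpha=1/2$ if $B=k$, and $\alpha=\gamma$ otherwise. A deterministic online algorithm with unrestricted computation can guarantee
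$$\sum_tf_t(x^t)\ \ge\ (\alpha-O(\epsilon))\max_{z\text{ feasible}}\sum_tf_t(z)-O\big(\sqrt{\tau n\log(k+1)}\big).$$
With an additive error $o(\tau)$, the constant $1/2$ cannot be improved for $B=k$. Likewise, $\gamma$ cannot be improved in the worst case over $n$ and $k/B$.

*Proof.* Run Hedge [24] on the at most $(k+1)^n$ feasible points. It deterministically produces distributions $\mu_t$, whose total expected reward is within $O(\sqrt{\tau n\log(k+1)})$ of the best fixed point. Let $m^t=\mathbb E_{\mu_t}[z]/B$. Play $R(\xi(m^t))$ if $B=k$, and $R(\varphi(m^t))$ otherwise. These points do not depend on $f_t$. The guarantee follows from Theorem 1 and Lemmas 2 and 6.

Conversely, take the obstruction from Theorem 4(a) or (b). In each round, present an objective whose value at $x^t$ is at most $v$. The algorithm earns at most $v\tau$. By Condition 1, some fixed feasible point earns at least $\tau$. Finally, rescale all objectives by a common constant so that their values lie in $[0,1]$. ∎

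## 6 Conclusion

For large capacities, the best ratio of a stable deterministic algorithm for DrSMC is $1/2$ when $B=k$, and $2\sqrt3-3$ in the worst case over $k/B$. The first ratio can be approached with $O_\epsilon(n^3)$ queries. When $k\le n/2$, stability and a constant ratio are incompatible.

Several questions remain open. We do not know whether a stable algorithm can approach $2\sqrt3-3$ with polynomially many queries, or $1/2$ with nearly linearly many. Our algorithms are proved stable only in the qualitative sense of Definition 2, and an efficient algorithm with a polynomial Lipschitz bound would be more useful in practice. Finally, the exact threshold for each fixed ratio $k/B>1$ is undetermined.
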